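# When Is Conditional Rotation Between Forecasting Models Free?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a rule for rotating between two least squares forecasts *free* if its expected squared error never exceeds that of the benchmark forecast, whatever the parameters. We show that, in Gaussian regression, the existence of such a rule is decided by the number of coefficients the two models share. Suppose both models use all available data and the benchmark has at most one predictor of its own. With three or fewer shared coefficients, the only free rule is never to rotate. With four or more, and regressors with a known continuous distribution, an explicit rule strictly beats the benchmark at every parameter value in finite samples. In a Gaussian design, the same rule asymptotically earns the full oracle gain from a strong monitoring instrument. The guarantee has an exact price: a free rule can exploit an additional predictor only once its squared t-ratio reaches $6\log n$.

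Keywords: Forecast rotation; monitoring instruments; admissibility; Stein effect

JEL classifications: C53, C44, C13

## 1 Introduction

A forecaster with a benchmark model and a rival can decide afresh at each date which one to use. Giacomini and White (2006) base this decision on a regression of past loss differentials on instruments. Zhu and Timmermann (2021) (ZT, henceforth) show that such rotation beats both models when the predictors and the monitoring instrument are strong enough.

ZT also argue that there is little need to check these conditions, because rotation loses little when they fail. In their nested simulations, a useless instrument costs up to about two percent of the big model's mean squared error. This paper asks whether that cost can be removed altogether. Can a rule profit from a good instrument and yet never do worse than the benchmark?

The answer depends on the predictors that the models have in common, which ZT propose to project out (their footnote 4). Let $k$ be the number of shared coefficients, counting the intercept. If $k\le3$, every rule that ever leaves the benchmark is strictly worse at some parameter value. If $k\ge4$, there is a rule that is strictly better at every parameter value. Its gain without an instrument is small, but it is enough to pay for all the false alarms of a monitoring test. The threshold is the same for nested and non-nested models, and for a small or a big benchmark. It disappears if the models are estimated on a rolling window and the rule sees even one older observation.

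The closest earlier result is due to Kempthorne (1984), who proves that every variable selection procedure is admissible for choosing among least squares fits. His procedures select one fit for all prediction points. A rotation rule may use the current predictors, as does the focused criterion of Claeskens and Hjort (2003), and we determine when this freedom allows a fixed model to be dominated. Uniform improvements on least squares are well known when forecasts may be shrunk or averaged (James and Stein, 1961; Hansen, 2014). The dimension that matters there is the number of coefficients in which the models *differ*. Our models may differ by a single coefficient, and one of the two original forecasts must be reported unchanged. Trippe et al. (2022) leave a default estimate only when a confidence bound favors the alternative. They control the probability of a harmful switch and observe that the resulting risk can exceed that of both estimates. We borrow their switching idea and obtain a guarantee on risk.

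The proofs use the prior sequences of Blyth (1951), in the style of Brown (1971) and Brown and Hwang (1982), and the identity of Stein (1981). A margin argument of the kind used in classification (Audibert and Tsybakov, 2007) turns the quadratic energy of that theory into a cubic one. This moves the critical dimension from three to four.

Section 2 describes the environment. Sections 3 and 4 treat $k\le3$ and $k\ge4$. Section 5 studies the signal strength that free rules need, and Section 6 concludes. All proofs are in the appendices.

## 2 Forecast Environment

### 2.1 Forecasting Models and Rotation Rules

Outcomes are generated by

$$y_{i+1}=X_i'\theta+\varepsilon_{i+1},\qquad X_i\in\mathbb R^p. \tag{2.1}$$

At date $t$ the forecaster observes $X_t$ and the sample $\{(X_i,y_{i+1})\}_{i=t-n}^{t-1}$, stacked as $(\mathbf X,\mathbf y)$. Model 1, the benchmark, and model 2, the rival, use different non-empty subsets of the regressors, with $k$ regressors in common. Least squares on the whole sample gives forecasts $f_1$ and $f_2$.

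Regressors that neither model uses represent the information in monitoring instruments. The leading example is

$$y_{i+1}=w_i'\gamma+\beta x_i+\rho\,x_iz_i+\varepsilon_{i+1}, \tag{2.2}$$

where the small model uses $w_i\in\mathbb R^k$ and the big model adds $x_i$. When $\rho\neq0$, the instrument $z_i$ is correlated with the product of $x_i$ and the big model's error, which is the mechanism studied by ZT.

A *rotation rule* is a measurable function $\psi(\mathbf X,\mathbf y,X_t)\in[0,1]$ giving the probability of reporting $f_2$. This covers pretests, information criteria and monitoring regressions run on recursive forecast errors within the sample. Further exogenous instruments can be averaged out and so add no generality.

Write $\mu=X_t'\theta$ and $d=f_1-f_2$. The conditionally expected loss differential is

$$G=(f_1-\mu)^2-(f_2-\mu)^2=2d(f_1-\mu)-d^2. \tag{2.3}$$

The rule reduces the benchmark's mean squared error by $\Gamma_\psi=\mathbb E[\psi G]$. An oracle who knows $\theta$ uses $\psi=\mathbf 1\{G>0\}$ and gains $\mathbb EG_+$.

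**Definition 1.** A rule is *free* if $\Gamma_\psi\ge0$ at every parameter value. It is *strictly free* if $\Gamma_\psi>0$ at every parameter value.

**Assumption 1.** *The following hold:*

*(i) The errors are i.i.d. $N(0,\sigma^2)$ and independent of the regressor process, whose law does not depend on $(\theta,\sigma)$.*

*(ii) $\nu=n-p\ge6$, the matrix $\mathbf X$ has full rank almost surely, and the regressors have finite fourth moments.*

*(iii) If either model has an intercept, both do. The other regressors of the two models at dates $t-n,\dots,t$ have a joint density bounded by a multiple of a Gaussian density.*

Part (iii) allows Gaussian vector autoregressions and any bounded density with bounded support. Part (i) is restrictive. It excludes lagged outcomes as regressors, although the rule itself may use them.

### 2.2 A Canonical Form

List the shared regressors first, starting with the intercept. Factor $\mathbf X=\sqrt n\,QR$, where $Q'Q=I_p$ and $R$ is upper triangular with positive diagonal. Define

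$$Y=Q'\mathbf y,\qquad \vartheta=\sqrt n\,R\theta,\qquad Z=Y-\vartheta,\qquad u=(R')^{-1}X_t .$$

Let $s^2$ be the unbiased residual variance from the regression on all $p$ regressors. Given $\mathbf X$, the variables $Z\sim N(0,\sigma^2I_p)$, $\nu s^2/\sigma^2\sim\chi^2_\nu$ and $u$ are independent. We write $\mathbb E_X$ for expectation given the past regressors.

Let $P_j$ be the orthogonal projection onto the span of the columns of $R$ that belong to model $j$. Then $\sqrt n f_j=u'P_jY$ and $\sqrt n\mu=u'\vartheta$. With $D=P_1-P_2$, $N=2I-P_1-P_2$ and $\delta=DY$, we obtain

$$nG=(u'\delta)\,u'(2Z-NY). \tag{2.4}$$

The first $k$ rows and columns of $D$ and $N$ vanish. Moreover, $0<\|D\|\le1$ and $\|N\|\le2$. We split $Y=A+B$, where $A$ retains the first $k$ coordinates and $B$ retains the rest.

## 3 Models That Share at Most Three Coefficients

**Proposition 1.** *Let Assumption 1 hold. Suppose that $k\le3$ and that the benchmark has at most one regressor not used by the rival. If $\mathbb P(\psi>0)>0$, then for every $\sigma$ there is a $\theta$ at which $\Gamma_\psi<0$. This $\theta$ can be chosen so that the benchmark is correctly specified.*

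The proposition covers the non-nested pair in ZT, where $k=0$, and their nested pair, where $k=1$, with either model as the benchmark. It applies even to a forecaster who knows $\sigma$ and the law of the regressors. When $k=3$, the benchmark may have four coefficients, more than are needed for the usual Stein effect, yet rotation cannot improve on it.

The following heuristic explains the number three. Suppose that shrinkage would move the benchmark forecast by a small amount $\epsilon$. A forecaster who can make this correction gains about $\epsilon^2$. A forecaster who can only rotate must wait until the rival lies within about $\epsilon$ of the benchmark, which has probability of order $\epsilon$. Her gain is therefore of order $\epsilon^3$. Under a prior density $g^3$, the total gain is governed by $\int|\nabla g|^3$. Among compactly supported functions equal to one on the unit ball of $\mathbb R^k$, this integral can be made arbitrarily small exactly when $k\le3$.

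## 4 Models That Share Four or More Coefficients

### 4.1 Expected Gains at Every Parameter Value

In this section each model may have any number of predictors of its own. The error variance is unknown.

**Assumption 2.** *The models share an intercept. Given the past regressors, the non-constant part of $X_t$ has a known density. With positive probability, this density is bounded away from zero near the sample mean of the regressors.*

The two forecasts coincide when $X_t$ equals the sample mean, so the last condition ensures that they are sometimes close. It holds with probability one in (2.2) when the predictors and the instrument are independent normal variables. Knowledge of the density is a real restriction. We use it to cancel exactly the effect of the regressors that the benchmark omits.

Under Assumption 2, $u=(1,\tilde u')'$, and $\tilde u=0$ corresponds to the sample mean. Let $h$ be the conditional density of $\tilde u$. Let $r$ be the largest number in $[0,1]$ such that $h\ge r$ almost everywhere on $\{|\tilde u|\le2r\}$. If $r=0$ or $\delta=0$, our rules keep the benchmark.

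Otherwise, put $e=\delta/|\delta|$ and decompose $u=e_1+(e'u)e+u_\perp$, where $e_1$ is the first coordinate vector. For a width $\ell$ and a vector $q$, define

$$\psi_{\ell,q}=\frac{r}{2h(\tilde u)}\,\mathbf 1\{|e'u|\le\ell,\ |u_\perp|\le r\}\Big[1+\tfrac23\operatorname{sgn}(e'u)\,q'\big(e_1+pr^{-2}u_\perp\big)\Big]. \tag{4.1}$$

This rule rotates only when the forecasts are close, and $q$ tilts the direction in which it does so. Let $\psi^S$ be (4.1) with

$$\ell=\frac{\eta s^2|\delta|}{ab^2},\qquad q=\frac{K\eta A}{a},\qquad a^2=s^2+|A|^2,\qquad b^2=s^2+|B|^2, \tag{4.2}$$

where $K=p+12$ and $\eta=r/\{K(p+1)\}$. The tilt favors the rival when reporting it mimics shrinkage of the shared coefficients.

**Proposition 2.** *Let Assumptions 1 and 2 hold and let $k\ge4$. There is a constant $c_p>0$, depending only on $p$, such that for all $(\theta,\sigma)$,*

$$\mathbb E_X[\psi^SG]\ge\frac{\sigma^2}{n}\,\frac{\Lambda}{(1+|\vartheta|/\sigma)^{7}},\qquad \Lambda=c_p\,r^{p+2}\|D\|^3. \tag{4.3}$$

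*In particular, $\psi^S$ is strictly free.*

Under Assumptions 1 and 2, a benchmark with at most one predictor of its own therefore admits a non-trivial free rule **if and only if $k\ge4$**. The gain is present even when the benchmark is the true model and every instrument is noise. External randomization is unnecessary, because the direction of the residual vector is independent of $(Y,s,u)$ given $\mathbf X$ and can serve as the random device.

### 4.2 Adding the Monitoring Instruments

The bound in (4.3) is small, but it decays only polynomially in $|\vartheta|$. A test with a logarithmic critical value makes errors that are cheaper still.

Let $f_3=u'Y/\sqrt n$ be the forecast from the regression on all $p$ regressors. Define

$$\mathcal T=\frac{\sqrt n\,\{(f_1+f_2)/2-f_3\}}{s|u|},\qquad \kappa(x)^2=\nu\Big\{[C_0(1+x)]^{64/\nu}-1\Big\}.$$

Here $C_0=1+C_pV/\Lambda$ and $V=\mathbb E_X|u|^2$. The constant $C_p$ depends only on $p$ and is given in Appendix B.3. When $r>0$, the rule $\psi^*$ reports whichever of $f_1$ and $f_2$ is closer to $f_3$ if $|\mathcal T|>\kappa(|Y|/s)$. Otherwise it follows $\psi^S$.

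**Proposition 3.** *Under the conditions of Proposition 2, the following hold:*

*(1) The rule $\psi^*$ satisfies (4.3) with $\Lambda/2$ in place of $\Lambda$, and so is strictly free.*

*(2) If $r>0$ and $\nu\ge64$, then for all $(\theta,\sigma)$,*

$$\mathbb E_XG_+-\mathbb E_X[\psi^*G]\le\frac{2\sigma^2V}{n}\Big(p+\frac{|D\vartheta|^2}{\sigma^2}\Big)^{1/2}\Big\{1+\kappa\Big(\sqrt p+\frac{|\vartheta|}{\sigma}\Big)\Big\}. \tag{4.4}$$

Part 1 says that monitoring costs nothing relative to the benchmark. Part 2 bounds the shortfall from the oracle. The last factor in (4.4) is $O(\sqrt{\log n})$ when $C_0$ and $|\vartheta|$ grow at most polynomially in $n$. The constants were chosen to keep the proofs short and are too conservative for applied use.

### 4.3 Rolling Estimation Windows

In ZT the models are estimated on a rolling window, so the monitoring regression draws on outcomes that the current forecasts ignore. One such outcome is enough to remove the threshold.

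**Proposition 4.** *Suppose that the rule also observes $(X_{t-n-1},y_{t-n})$. Let Assumptions 1 and 2 hold, with $X_{t-n-1}$ counted among the past regressors. Then for every $k\ge1$ there is a rule satisfying (4.3), with a different $\Lambda$ that depends only on the past regressors and is positive when $r>0$. Proposition 3 holds with this rule in place of $\psi^S$.*

The older outcome carries information about the estimation error in the shared intercept, so no shrinkage is needed.

## 5 Strength of Predictors and Instruments

We now let $n\to\infty$ in (2.2), with $k\ge4$ and $\sigma=1$. The vector $w_i$ contains an intercept. Its other entries, together with $x_i$ and $z_i$, are independent standard normal variables, independent over time.

### 5.1 A Strong Monitoring Instrument

We measure strength as ZT do, through powers of the sample size.

**Proposition 5.** *Fix $\gamma$ and let $\beta=c_\beta n^{-\alpha_x}$ and $\rho=c_\rho n^{-\alpha_z}$, where $c_\beta c_\rho\neq0$ and $0\le\alpha_z<\alpha_x<1/2$. With either the small or the big model as the benchmark,*

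$$\Gamma_{\psi^*}\sim\mathbb EG_+\sim\sqrt{2/\pi}\,|\beta\rho|,\qquad \mathbb EG=o(|\beta\rho|).$$

A free rule thus beats both models by the order $n^{-(\alpha_x+\alpha_z)}$ found in Proposition 6 of ZT, and it does so with the oracle's constant.

### 5.2 The Price of the Guarantee

Free rules do give up weak signals. We locate the boundary in the basic nested problem. Drop the term $x_iz_i$, so that $p=k+1$, take the small model as the benchmark, and treat $\sigma=1$ as known.

**Proposition 6.** *Let $\beta_n^2=c\log n/n$ with $c>0$, so that always using the big model gains $\beta_n^2(1+o(1))$.*

*(1) If $c<6$, every sequence of free rules satisfies $\int_{\mathcal K}\Gamma_{\psi_n}(\gamma,\beta_n)\,d\gamma=o(\beta_n^2)$ for every ball $\mathcal K\subset\mathbb R^k$.*

*(2) If $c>6$, there is a sequence of free rules with $\Gamma_{\psi_n}(\gamma,\beta_n)\sim\beta_n^2$ for every $\gamma$.*

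The Bayesian information criterion adopts the predictor for any $c>1$. A free rule needs a squared signal six times as large, whatever the value of $k\ge4$. Part 1 also shows that the logarithm in (4.4) cannot be removed. At $\beta_n$ that bound is of order $\log n/n$, and for $c<6$ every free rule falls short of the oracle by this order on average over $\gamma$.

## 6 Conclusion

Whether rotation can be made harmless depends on what the two models share. When they use all available data and the benchmark has at most one predictor of its own, four shared coefficients are necessary and sufficient. When they discard data, a shared intercept is enough. In the Gaussian design of Section 5, the guarantee costs nothing to first order if the instrument is strong, and its cost for a weak predictor is described by the boundary $6\log n$.

The results assume Gaussian errors and exogenous regressors, and the constructions use the law of the regressors. We have not determined whether the threshold remains four when that law is unknown, or whether it can fall when the benchmark has several predictors of its own.

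## Appendix A Technical results used in the proofs

The letter $C$ denotes a finite constant that may change from line to line.

**Lemma 1.** *Under Assumption 1, the law of the non-constant regressors of the two models is bounded by a multiple of a reference law with i.i.d. centered normal entries. Under the reference law, the Gram matrix $H$ of either model satisfies $\mathbb E\|H^{-1}\|^3<\infty$. Under the actual law, $\mathbb E|G|$ is bounded on bounded parameter sets.*

*Proof.* Any Gaussian density is bounded by a multiple of a centered spherical one with large variance.

Consider a model with $p_j\le p$ regressors. Without an intercept, each diagonal entry of $H^{-1}$ is a multiple of an inverse $\chi^2_{n-p_j+1}$ variable. This has a third moment because $n-p_j+1\ge7$. With an intercept, the same is true of $H_c^{-1}$, where $H_c$ is the centered Gram matrix. In that case $\operatorname{tr}H^{-1}=n^{-1}+\bar x'H_c^{-1}\bar x+\operatorname{tr}H_c^{-1}$, and the sample mean $\bar x$ is independent of $H_c$.

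Finally, $f_j^2\le|X_t^{(j)}|^2\|H^{-1}\||\mathbf y|^2$, where $X_t^{(j)}$ holds the regressors of model $j$. The Cauchy–Schwarz inequality gives the last claim. □

**Lemma 2.** *Let $U\in\mathbb R^m$ have a density bounded by a multiple of a Gaussian density. Let $d(U)$ be affine, with slope $\beta\ne0$ in some coordinate. Then for all $\epsilon>0$,*

$$\mathbb E\big[(1+|U|)^2\,\mathbf 1\{|d(U)|\le\epsilon(1+|U|)\}\big]\le C\min\{1,\epsilon/|\beta|\},$$

*where $C$ depends only on the bound on the density.*

*Proof.* On the shell $j-1\le|U|<j$, the event confines that coordinate to an interval of length $4j\epsilon/|\beta|$, given the others. This part of the event has volume at most $(2j)^{m-1}4j\epsilon/|\beta|$. Multiplying by $4j^2$ and the Gaussian bound and summing over $j$ gives $C\epsilon/|\beta|$. Dropping the indicator gives the bound $C$. □

**Lemma 3.** *If $\bar G\le-cd^2+2|d|\xi$ with $c>0$ and $\xi\ge0$, then for every $\psi\in[0,1]$,*

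$$c\psi d^2+2\psi\bar G\le4c^{-1}\xi^2\,\mathbf 1\{c|d|\le4\xi\}.$$

*Proof.* The left side is at most $(4|d|\xi-cd^2)_+$. This vanishes when $c|d|>4\xi$ and never exceeds $4\xi^2/c$. □

**Lemma 4.** *Let $\sigma=1$, and let $F$ be the expectation of $\psi\,(u'\delta)u$ over $u$, holding the other data fixed. Suppose that $F$ is locally Lipschitz in $Y$ and that $F$ and its derivatives grow at most polynomially. Then*

$$n\,\mathbb E_X[\psi G]=\mathbb E_X[\mathcal DF],\qquad \mathcal DF=2\operatorname{div}_YF-F'NY.$$

*Proof.* By (2.4), the left side equals $\mathbb E_X[2F'Z-F'NY]$. Stein's identity states that $\mathbb E[F(Y)'(Y-\vartheta)]=\mathbb E\operatorname{div}F(Y)$ for such $F$ when $Y\sim N(\vartheta,I)$. Apply it conditionally on the remaining arguments of $F$, which are independent of $Y$. □

**Lemma 5.** *Suppose that $0\le\ell\le r$, $q'e=0$ and $|q|\le r/(p+1)$. Then $\psi_{\ell,q}\in[0,1]$ and*

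$$F=c_0\big(\ell^3\delta+\ell^2|\delta|q\big),\qquad c_0=r\omega/3,$$

*where $\omega$ is the volume of a ball of radius $r$ in $\mathbb R^{p-2}$.*

*Proof.* Note that $e\perp e_1$, because the intercept is shared. On the cylinder in (4.1) we have $|\tilde u|\le2r$, so $h\ge r$. Also $|q'(e_1+pr^{-2}u_\perp)|\le|q|(1+p/r)\le1$. Hence $\psi_{\ell,q}\in[0,1]$.

The density $h$ cancels from the expectation. Put $x=e'u$. Over $[-\ell,\ell]$, the integrals of $x$ and $x|x|$ vanish, while those of $x^2$ and $|x|$ are $2\ell^3/3$ and $\ell^2$. The uniform law on the ball of $u_\perp$ has mean zero and covariance $r^2/p$ times the identity. Therefore $F=|\delta|\,\frac{r\omega}{2}\big(\frac23\ell^3e+\frac23\ell^2q\big)$. □

## Appendix B Proofs of main results

By rescaling the outcomes, we may take $\sigma=1$ throughout. The rules in Section 4 are invariant to this rescaling.

### B.1 Proof of Proposition 1

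Set all coefficients outside the benchmark to zero. Let $\phi$ be the benchmark's coefficient vector, $\hat\phi$ its estimate and $H$ its Gram matrix. Suppose that $\Gamma_\psi\ge0$ for every $\phi$. We show that $\psi=0$ almost surely.

There are two cases.

- In case A, the benchmark has its own predictor $x$. Then $\phi=(\gamma,\beta)$, and $\hat\beta$ denotes the benchmark's estimate of $\beta$.
- In case B, it has none, and $\phi=\gamma$. We choose a predictor $x$ used only by the rival and let $\hat\beta$ be the rival's estimate of its coefficient.

In both cases $d$ has slope $\pm\hat\beta$ in $x_t$, and the law of $\hat\beta$ given $\mathbf X$ does not depend on $\gamma\in\mathbb R^k$.

**Step 1: bound the amount of rotation.** Let $g\ge0$ be Lipschitz with compact support, and write $\bar{\mathbb E}=\int\mathbb E_\phi[\,\cdot\,]\,g(\phi)^3d\phi$. Let $S$ be the posterior mean of $3\nabla g/g$. It is a function of $(H,\hat\phi)$ alone. Integration by parts shows that the posterior mean of $\phi-\hat\phi$ is $H^{-1}S$.

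Put $\epsilon=\|H^{-1}\||S|$. By (2.3), the posterior mean of $G$ is at most $-d^2+2|d|\,|X_t^{(1)}|\,\epsilon$. Since $\bar{\mathbb E}[\psi G]\ge0$, Lemma 3 gives

$$\bar{\mathbb E}[\psi d^2]\le4\,\bar{\mathbb E}\big[\epsilon^2|X_t^{(1)}|^2\,\mathbf 1\{|d|\le4\epsilon|X_t^{(1)}|\}\big].$$

The right side involves only the regressors of the two models. At the cost of a constant, we evaluate it from now on under the reference law of Lemma 1. Integrating over the current regressors with Lemma 2 bounds it by $C\,\bar{\mathbb E}[\epsilon^2\min\{1,\epsilon/|\hat\beta|\}]$.

Fix $M\ge3$. Let $W(x)=1/|x|$ for $|x|>M^{-4}$ and $W(x)=1$ otherwise. Since $\epsilon^2\le1+\epsilon^3$,

$$\epsilon^2\min\{1,\epsilon/|\hat\beta|\}\le\epsilon^3W(\hat\beta)+\mathbf 1\{|\hat\beta|\le M^{-4}\}.$$

Applying Jensen's inequality to the posterior mean $S$ yields

$$\bar{\mathbb E}[\psi d^2]\le C\int|\nabla g|^3\,\mathbb E_\phi\big[\|H^{-1}\|^3W(\hat\beta)\big]d\phi+C\int g^3\,\mathbb P_\phi(|\hat\beta|\le M^{-4})\,d\phi. \tag{B.1}$$

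**Step 2: choose the prior.** Let $g_0(\gamma)=\min\{1,(1-\log|\gamma|/\log M)_+\}$, with $g_0=1$ if $k=0$. In case B take $g=g_0$. In case A take $g=g_0(\gamma)\min\{1,(2-|\beta|/M^2)_+\}$, which vanishes for $|\beta|>2M^2$. Because $k\le3$,

$$\int\sup_\beta|\nabla g|^3d\gamma\le\frac{C}{(\log M)^3}\int_1^Mx^{k-4}dx+CM^{k-6}\le\frac{C}{(\log M)^2},\qquad\int\sup_\beta g^3\,d\gamma\le CM^3.$$

**Step 3: integrate over $\hat\beta$.** In case A, let $J$ be the conditional density of $\hat\beta$ given $\mathbf X$, integrated over $|\beta|\le2M^2$. Then $J\le\bar J:=1$.

In case B, let $J$ be the conditional density itself. The conditional variance of $\hat\beta$ is at least $1/\sum x_i^2$, so $J\le\bar J:=1+(\sum x_i^2)^{1/2}$. This bound is independent of $H$ under the reference law.

In both cases $\int J\le4M^2$, and both $\bar J$ and $\|H^{-1}\|^3\bar J$ are integrable. Splitting the range at $M^{-4}$ and $M^2$ gives

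$$\int JW\le\bar J\,(2M^{-4}+12\log M)+4,\qquad\int_{|x|\le M^{-4}}J\le2\bar JM^{-4}.$$

The right side of (B.1) is therefore at most $C/\log M+C/M$.

Since $g=1$ on the unit ball, letting $M\to\infty$ gives $\int_{|\phi|\le1}\mathbb E_\phi[\psi d^2]\,d\phi=0$. Now $d\ne0$ almost surely, and the laws of the data at different parameter values are equivalent. Hence $\psi=0$ almost surely. □

### B.2 Proof of Proposition 2

Assume $r>0$, since otherwise both sides of (4.3) vanish.

**Step 1: apply Stein's identity.** The choices in (4.2) satisfy $\ell\le\eta\le r$, $q'e=0$ and $|q|\le r/(p+1)$. Lemma 5 gives

$$F=c_0(K\Omega A+\ell^3\delta),\qquad\Omega=\frac{\ell^3b^2}{s^2}=\frac{\eta^3s^4|\delta|^3}{a^3b^4}.$$

This field is continuously differentiable in $Y$ with bounded derivatives. Since $k\ge4$,

$$\operatorname{div}(\Omega A)=\Omega\,(k-3|A|^2/a^2)\ge\Omega.$$

Using $|\delta|\le|B|$, $\|D\|\le1$, $\|N\|\le2$ and $\ell^3\le\Omega$, we also have

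$$\operatorname{div}(\ell^3\delta)=\ell^3\Big(\operatorname{tr}D+\frac{3\delta'D\delta}{|\delta|^2}-\frac{6\delta'B}{b^2}\Big)\ge-(p+9)\Omega,\qquad\ell^3\delta'NY\le2s^2\Omega. \tag{B.2}$$

Since $A'NY=0$ and $K=p+12$, it follows that

$$\mathcal DF\ge2c_0\,\Omega\,(3-s^2). \tag{B.3}$$

Given $Y$, the ratio $\Omega/s^4$ decreases in $s$. It is therefore negatively correlated with $s^2$ under the law of $s$ reweighted by $s^4$. Thus

$$\mathbb E_X[\Omega s^2]\le\frac{\mathbb Es^6}{\mathbb Es^4}\,\mathbb E_X\Omega=(1+4/\nu)\,\mathbb E_X\Omega\le2\,\mathbb E_X\Omega.$$

Lemma 4 now gives $n\mathbb E_X[\psi^SG]\ge2c_0\mathbb E_X\Omega$.

**Step 2: bound $\mathbb E_X\Omega$.** Both $a$ and $b$ are at most $(1+|\vartheta|)(1+s+|Z|)$. By convexity,

$$\tfrac12\big(|D\vartheta+DZ|^3+|D\vartheta-DZ|^3\big)\ge\max\{|D\vartheta|,|DZ|\}^3. \tag{B.4}$$

The symmetry and rotation invariance of $Z$ then give

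$$\mathbb E_X\Omega\ge\eta^3\|D\|^3(1+|\vartheta|)^{-7}\,\mathbb E\big[s^4|Z_1|^3(1+s+|Z|)^{-7}\big].$$

The last expectation is positive for each $\nu$ and has a positive limit as $\nu\to\infty$. It is thus bounded below by a constant depending only on $p$. Finally, $c_0\eta^3$ equals $r^{p+2}$ times a constant depending only on $p$. □

### B.3 Proof of Proposition 3

Let $\zeta=u'Z/|u|$. Given $u$, the triple $(\zeta,|Z|,s)$ has the law of $(Z_1,|Z|,s)$. Write $\kappa=\kappa(|Y|/s)$. Equation (2.4) becomes

$$nG=2(u'\delta)\,|u|\,(s\mathcal T+\zeta).$$

When $|\mathcal T|>\kappa$, the rule selects the rival exactly if $(u'\delta)\mathcal T>0$. This disagrees with the oracle only if $|\zeta|\ge s|\mathcal T|>s\kappa$, and in that event $|s\mathcal T+\zeta|\le|\zeta|$.

**Part 1.** The preceding observation implies

$$(\psi^*-\psi^S)\,nG\ge-2|u|^2|Y||Z|\,\mathbf 1\{|\zeta|>s\kappa\}.$$

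By construction, $(1+\kappa^2/\nu)^{\nu/8}=C_0^8(1+|Y|/s)^8$. Since $(1+s)(1+|Y|/s)\ge1+|Y|$,

$$\mathbf 1\{|\zeta|>s\kappa\}\le\Big(1+\frac{\zeta^2}{\nu s^2}\Big)^{\nu/8}\frac{(1+s)^8}{C_0^8(1+|Y|)^8}.$$

Using $1+|\vartheta|\le(1+|Y|)(1+|Z|)$, we obtain

$$n\mathbb E_X[(\psi^*-\psi^S)G]\ge-\frac{2Vc_2}{C_0^8(1+|\vartheta|)^7},\qquad c_2=\sup_{\nu\ge6}\mathbb E\Big[(1+s)^8(1+|Z|)^8\Big(1+\frac{Z_1^2}{\nu s^2}\Big)^{\nu/8}\Big].$$

To see that $c_2$ is finite, note that $(1+Z_1^2/\nu s^2)^{-1}$ has the $\mathrm{Beta}(\nu/2,1/2)$ law. Hence

$$\mathbb E\big(1+Z_1^2/\nu s^2\big)^{\nu/4}=\frac{\mathrm B(\nu/4,1/2)}{\mathrm B(\nu/2,1/2)}\to\sqrt2,$$

and the Cauchy–Schwarz inequality applies. Take $C_p=4c_2$. The loss relative to $\psi^S$ is then at most half of the bound in (4.3).

**Part 2.** The rule disagrees with the oracle only if $|\mathcal T|\le\kappa$ or the test errs as above. In either case $|s\mathcal T+\zeta|\le s\kappa+|\zeta|$. Therefore

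$$n\mathbb E_X[G_+-\psi^*G]\le2\mathbb E_X\big[|u|^2|\delta|(s\kappa+|\zeta|)\big]\le2V\big(p+|D\vartheta|^2\big)^{1/2}\big\{(\mathbb E_Xs^2\kappa^2)^{1/2}+1\big\}.$$

For $\nu\ge64$, the function $\kappa(\cdot)^2$ is increasing and concave. Jensen's inequality with the weight $s^2$, which has mean one, gives

$$\mathbb E_X[s^2\kappa^2]\le\kappa\big(\mathbb E_X[s|Y|]\big)^2\le\kappa(\sqrt p+|\vartheta|)^2.\qquad\square$$

### B.4 Proof of Proposition 4

Let $u_0=(R')^{-1}X_{t-n-1}$ and define the backcast error

$$\hat\varepsilon=y_{t-n}-u_0'Y/\sqrt n=\varepsilon_{t-n}-u_0'Z/\sqrt n.$$

The first entry of $u_0$ is one, so $\partial\hat\varepsilon/\partial Y_1=-n^{-1/2}$. For $K\ge1$ to be chosen, put $\eta=r/\{K(p+1)\}$ and use (4.1) with

$$\ell=\eta s|\delta|/b^2,\qquad q=-K\eta\tanh(\hat\varepsilon/s)\,e_1.$$

Define $\Omega=\ell^3b^2/s^2$, which now equals $\eta^3s|\delta|^3/b^4$. Lemma 5 gives $F=c_0\{\ell^3\delta-Ks\Omega\tanh(\hat\varepsilon/s)e_1\}$. The bounds in (B.2) are unchanged, so by Lemma 4,

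$$n\mathbb E_X[\psi G]\ge2c_0\,\mathbb E_X\big[\Omega\{Kn^{-1/2}\operatorname{sech}^2(\hat\varepsilon/s)-p-9-s^2\}\big].$$

Let $b_0=1+|\mathbb E_XB|$ and $U=2(1+s+1/s)(1+|Z|)$. Then $b_0/U\le b\le b_0U$. Write $\Theta=\eta^3b_0^{-4}(1+|D\vartheta|)^3$.

The law of $(Z,\hat\varepsilon)$ is symmetric and does not depend on $\vartheta$. Hence (B.4) gives $\mathbb E_X[\Omega\operatorname{sech}^2(\hat\varepsilon/s)]\ge c_3\Theta$. Since $\mathbb Es^{-3}<\infty$, we also have $\mathbb E_X[\Omega(p+9+s^2)]\le C_3\Theta$. The positive constants $c_3\le C_3$ depend on neither $\vartheta$ nor $K$.

Take $K=2\sqrt n\,C_3/c_3$. Then

$$n\mathbb E_X[\psi G]\ge2c_0C_3\Theta\ge2c_0C_3\eta^3(1+|\vartheta|)^{-4},$$

which implies (4.3) with $\Lambda=2c_0C_3\eta^3$. The proof of Proposition 3 uses no other property of $\psi^S$. □

### B.5 Proof of Proposition 5

We first record two facts about the designs of Section 5.

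- All regressors are orthonormal in the population and have moments of every order. Hence $R=I+O_P(n^{-1/2})$, and the probability that $\|R-I\|>n^{-1/4}$ decays faster than any power of $n$.
- The argument of Lemma 1 shows that every fixed moment of $n\|H^{-1}\|$ stays bounded as $n\to\infty$. For bounded $\theta$, the small and big forecasts therefore differ from $w_t'\gamma$ and $w_t'\gamma+\beta x_t$ by $O(n^{-1/2})$ in every $L^m$ norm.

The second fact gives

$$G=\pm2\beta\rho\,x_t^2z_t+O_{L^1}\big(\beta^2+|\rho|n^{-1/2}\big).$$

The remainder is $o(|\beta\rho|)$. This proves the claims about $\mathbb EG$ and $\mathbb EG_+$.

The density of $(x_t,x_tz_t)$ at $(x,x')$ is $\varphi(x)\varphi(x'/x)/|x|$, where $\varphi$ is the standard normal density. Within distance $|\bar x|/2$ of the sample mean $(\bar x,\overline{xz})$, we have $|x'/x|\le1+2|\overline{xz}|/|\bar x|=O_P(1)$. Since $1/|\bar x|=O_P(\sqrt n)$, it follows that $1/r=O_P(\sqrt n)$.

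Moreover, $\|D\|=1$, $V=O_P(1)$, $|\vartheta|=O_P(\sqrt n)$ and $|D\vartheta|=O_P(\sqrt n|\beta|)$. The bound (4.4) is therefore $O_P(|\beta|\sqrt{\log n/n})=o_P(|\beta\rho|)$. Thus $\mathbb E_X[\psi^*G]/|\beta\rho|\to\sqrt{2/\pi}$ in probability.

This ratio is non-negative by Proposition 3, so Fatou's lemma gives the required lower bound on $\Gamma_{\psi^*}$. The upper bound is $\Gamma_{\psi^*}\le\mathbb EG_+$. □

### B.6 Proof of Proposition 6

Let $e_p$ be the last coordinate vector. Here $N=-D=e_pe_p'$, so that

$$\sqrt n\,d=-u_pY_p,\qquad nG=-u_pY_p\,(2u'Z-u_pY_p).$$

Let $\mathcal E_n=\{\|R-I\|\le n^{-1/4}\}$ and take $n$ large. By the facts in Appendix B.5, at $\beta_n$ both $f_1-\mu$ and $d$ are $O(|\beta_n|)$ in $L^4$, and $\mathbb EG\sim\beta_n^2$.

**Part 1.** Choose $\tau,\iota\in(0,1)$ with $c<(3-\iota)(1+\tau^2)$. Let $g\ge0$ be Lipschitz with compact support and equal to one on a neighborhood of $\mathcal K$. Let $\bar{\mathbb E}$ refer to the prior under which $\gamma$ has density proportional to $g^3$ and, independently, $\beta\sim N(0,\tau^2/n)$. The limiting value $\tau=1$ corresponds to the familiar prior under which the two models tie, which explains Kempthorne's theorem.

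*Step 1: free rules rarely rotate under this prior.* Given $\mathbf X$, the prior variance of $\vartheta_p$ is $\tau_n^2=\tau^2R_{pp}^2$. Put $\lambda=\tau_n^2/(1+\tau_n^2)$, and let $S$ be the posterior mean of $3\nabla_\vartheta\log g$. Integration by parts shows that the posterior mean of $\vartheta_j$ is $Y_j+S_j$ for $j\le k$ and $\lambda(Y_p+S_p)$ for $j=p$. The posterior mean of $nG$ is therefore at most

$$-(1-2\lambda)u_p^2Y_p^2+2|u_pY_p|\,|u|\,|S|.$$

On $\mathcal E_n$, the factor $1-2\lambda$ is bounded below by a positive constant, and the density of $\tilde u$ has a fixed Gaussian bound. Freeness and the Cauchy–Schwarz inequality give $\bar{\mathbb E}[\psi nG;\mathcal E_n]\ge-O(n^{-2})$. Apply Lemmas 3 and 2 and use $\min\{1,x\}\le x^{1-\iota}$. This gives

$$\bar{\mathbb E}[\psi\,nd^2;\mathcal E_n]\le C\,\bar{\mathbb E}\big[|S|^{3-\iota}|Y_p|^{\iota-1};\mathcal E_n\big]+O(n^{-2})=O\big(n^{-(3-\iota)/2}\big). \tag{B.5}$$

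The last step uses Jensen's inequality and three facts: $|\nabla_\vartheta\log g|\le Cn^{-1/2}|\nabla g|/g$ on $\mathcal E_n$; the integral $\int|\nabla g|^{3-\iota}g^\iota$ is finite; and $Y_p\sim N(0,1+\tau_n^2)$ independently of $\gamma$, given $\mathbf X$.

*Step 2: change of measure.* Let $\mathbb E_1$ refer to $\beta=\beta_n$ and $\gamma$ uniform on $\mathcal K$. Let $\mathcal F_n$ be the event that $\mathcal E_n$ holds and $Y$ lies within $(\log n)^{1/4}$ of $\sqrt nR(\gamma',\beta_n)'$ for some $\gamma\in\mathcal K$. Then $\mathbb P_1(\mathcal F_n)\to1$, and $Y_p^2=(c+o(1))\log n$ uniformly on $\mathcal F_n$.

On $\mathcal F_n$, the conditional density of $Y$ under $\mathbb P_1$ is at most $Cn^{-k/2}$. To bound its density under the prior of Step 1 from below, integrate over the unit ball of values of $\vartheta$ centered at $Y-(1-\lambda)Y_pe_p$. On this ball $g=1$, and we obtain the lower bound

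$$n^{-k/2}\exp\Big\{-\frac{Y_p^2}{2(1+\tau_n^2)}-C(1+|Y_p|)\Big\}.$$

Since $Y$ is sufficient given $\mathbf X$, the likelihood ratio of the data on $\mathcal F_n$ is at most $n^{c/\{2(1+\tau^2)\}+o(1)}$. By (B.5) and the choice of $\tau$ and $\iota$, we have $\mathbb E_1[\psi\,nd^2;\mathcal F_n]\to0$.

The Cauchy–Schwarz inequality gives $\mathbb E_1[d^2;\mathcal F_n^c]=o(\beta_n^2)$. Hence $\mathbb E_1[\psi d^2]=o(\beta_n^2)$. Finally, (2.3) yields

$$0\le\mathbb E_1[\psi G]\le2\big(\mathbb E_1[\psi d^2]\big)^{1/2}\big(\mathbb E_1(f_1-\mu)^2\big)^{1/2}=o(\beta_n^2).$$

**Part 2.** Now fix $\lambda\in(6/c,1)$. Construct $\psi^S$, its field $F^S$ and $\Omega$ as in Appendix B.2, with $s$ replaced by one. By (B.3), $\mathcal DF^S\ge2c_0\Omega$. On $\mathcal E_n$, the constant $c_0$ is bounded away from zero and $\Sigma=\mathbb E_X[uu']$ is close to $I$.

For a small $\epsilon>0$, define

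$$\chi=\min\big\{1,\ \epsilon\,\Omega\exp(\lambda Y_p^2/4)\big\}.$$

Let $\psi=\chi+(1-\chi)\psi^S$ on $\mathcal E_n$ and $\psi=0$ otherwise. On $\mathcal E_n$ its field is $F=-\chi Y_p\Sigma e_p+(1-\chi)F^S$.

Almost everywhere, $|\nabla_A\chi|\le3\chi$ and $|Y_p\,\partial_p\chi|\le(3+\lambda Y_p^2/2)\chi$. Therefore

$$\mathcal D(-\chi Y_p\Sigma e_p)\ge\chi\big\{\Sigma_{pp}\big[(1-\lambda)Y_p^2-8\big]-6\|\Sigma\||Y_p|\big\}.$$

Since $\Omega|A|\le1$ and $\ell^3b^2=\Omega\le1$, we also have $|\nabla\chi'F^S|\le C\chi$. Hence

$$\mathcal D\{(1-\chi)F^S\}=(1-\chi)\mathcal DF^S-2\nabla\chi'F^S\ge2c_0\Omega-C\chi.$$

Adding the two bounds gives

$$\mathcal DF\ge2c_0\Omega+\chi\,(c_4Y_p^2-C_4),$$

with positive constants that depend on neither $n$ nor $\epsilon$. The second term is negative only if $Y_p^2<C_4/c_4$, and there $\chi\le\epsilon\Omega\exp\{C_4/(4c_4)\}$. A sufficiently small fixed $\epsilon$ thus makes $\mathcal DF\ge0$ almost everywhere. By Lemma 4, the rule is free.

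At $(\gamma,\beta_n)$ we have $a=O_P(\sqrt n)$ and $Y_p^2=(c+o_P(1))\log n$. It follows that

$$\Omega\exp(\lambda Y_p^2/4)\ge n^{\lambda c/4-3/2-o_P(1)},$$

which diverges because $\lambda c>6$. Hence $\mathbb P(\psi=1)\to1$. Since $G$ is $O(\beta_n^2)$ in $L^2$, we conclude that $\Gamma_\psi=\mathbb EG+o(\beta_n^2)\sim\beta_n^2$. □
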